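# Frozen eigenvalues and attracting saddles of the BFGS method in nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the BFGS method approaches a kink, some eigenvalues of its matrices vanish, while the others appear to stay of order one. We ask what these other eigenvalues represent. For an open class of maxima of two smooth functions, in any dimension, we prove that the iterates and the matrices converge R-linearly, with probability tending to one as the initial point is drawn from smaller and smaller balls around a critical point. The non-vanishing part of the limit matrix is essentially that of the initial matrix. It can miss the inverse of the reduced Hessian by an arbitrarily large factor, and it does not even reflect the sign of the curvature: there are strict saddle points that attract all but a vanishing fraction of the nearby initial points, and this persists under perturbations of the pieces. The method is unmodified and uses the standard bisection line search.

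**Keywords:** Nonsmooth optimization, quasi-Newton, BFGS, strict saddle points

## 1 Introduction

The BFGS method minimizes a function $f:\mathbb R^n\to\mathbb R$ along the directions $-H_k\nabla f(x^k)$, where the positive definite matrices $H_k$ obey the secant equation
$$H_{k+1}(\nabla f(x^{k+1})-\nabla f(x^k))=x^{k+1}-x^k. \tag{1}$$
At a smooth nondegenerate minimizer, under standard assumptions, these matrices converge [1] and asymptotically reproduce the curvature along the steps [2]. At a kink, (1) drives some eigenvalues to zero. Lewis and Overton [3] observed that the remaining ones belong to the directions in which $f$ is smooth. Gebken [4] formulated this splitting as a hypothesis, Behavior (B1), and deduced from it that the limit of the iterates is critical. His proof uses only the kernels of the accumulation points $\bar H$ of $(H_k)_k$. This raises the question of what the rest of $\bar H$ is. The natural guess is the inverse of the Hessian of $f$ along the ridge on which the pieces meet. If this were right, then (B1) would imply local optimality and not merely criticality.

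The existing convergence results do not decide this. In [3], Section 5.1, the absolute value is analyzed, and [5], Corollary 4.2, treats the Euclidean norm. Xie [6] proves convergence for sums of a smooth convex and a homogeneous convex function (Theorem 4) and, locally, for nondegenerate convex maxima in the plane (Corollary 7), by arguments that bypass the asymptotics of $H_k$. He also gives a convex example with a non-critical limit (Theorem 10). Convergence to a Clarke critical point with directions of linear descent occurs in [7]. The work closest to ours is by Chen [8], Section 5.1. For specially constructed functions on $\mathbb R^4$, he linearizes the method transversally to an attracting periodic orbit and shows that the entry of $H_k$ for the smooth variable has a summable drift. We use the same two ideas. In our setting, however, the motion across the ridge is expanding, discontinuous, and comes arbitrarily close to the kink, so there is no attracting orbit to perturb.

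In this article, we consider maxima of two smooth functions with nearly equal Lagrange multipliers. The first main result (Theorem 1) shows that if a certain product of matrices is stable, then (B1) holds for most initial points near the critical point, and $(H_k)_k$ converges to approximately the projection of $H_0=\mathbf I$ onto the tangent space of the ridge. Stability is an open condition. It holds, for example, when the tangential Hessians of both pieces are within $1/10$ of the identity. The second main result (Theorem 2) shows that it can also hold at a strict saddle point. This contrasts with proximal methods [9] and perturbed subgradient methods [10], which avoid such points. The principle that transversal contraction on average produces a basin of positive measure is known from dynamical systems [11], and our counting argument is a version of the inequality of Lasota and Yorke [12]. We prove everything that we need from both.

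The results are local and assume exact arithmetic. In particular, we expect the neighborhoods in Theorem 2 to be far too small to be seen in floating-point experiments. That theorem determines what can be proven about the method, even for generic pieces and under (B1). It does not predict frequent failure in practice.

Section 2 fixes the setting. Section 3 studies the linearized iteration, and Section 4 transfers its stability to the BFGS method. Section 5 constructs the saddle points, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 The BFGS method

Throughout, we fix $0<c_1\le 1/32$ and $c_1<c_2<1$. This includes the values $c_1=10^{-4}$, $c_2=1/2$ used in [4]. The Wolfe conditions for a step length $t$ are
$$f(x+tp)\le f(x)+c_1t\nabla f(x)^\top p, \tag{W1}$$
$$f\text{ is differentiable at }x+tp\ \text{ and }\ \nabla f(x+tp)^\top p\ge c_2\nabla f(x)^\top p. \tag{W2}$$
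We use the line search of [3], Algorithm 4.6. It starts with the bracket $[0,\infty]$ and the trial $t=1$. A trial that violates (W1) becomes the upper end of the bracket, one that satisfies (W1) but not (W2) becomes the lower end, and any other is accepted. The next trial is the midpoint of the bracket, or twice its lower end if it is unbounded.

Starting from $x^0$ and $H_0=\mathbf I$, one iteration computes $p=-H\nabla f(x)$, $x^+=x+tp$, $y=\nabla f(x^+)-\nabla f(x)$ and
$$H^+=H-\frac{p(Hy)^\top+(Hy)p^\top}{p^\top y}+\Big(\frac{t}{p^\top y}+\frac{y^\top Hy}{(p^\top y)^2}\Big)pp^\top. \tag{2}$$
The method is invariant under a substitution $x=x^*+J\tilde x$ if $H$ is replaced by $J^{-1}HJ^{-\top}$. Other initial matrices are therefore covered by a change of variables.

### 2.2 Functions with two pieces

**Assumption (A).** We have $n\ge2$ and $f=\max\{f_1,f_2\}$ with $f_1,f_2\in\mathcal C^3(\mathbb R^n)$. The point $x^*$ satisfies:

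* **(A.1)** $f_1(x^*)=f_2(x^*)$, $\nu:=\nabla f_1(x^*)-\nabla f_2(x^*)\ne0$, and $\alpha_1\nabla f_1(x^*)+\alpha_2\nabla f_2(x^*)=0$ with $\alpha_1,\alpha_2>0$, $\alpha_1+\alpha_2=1$.
* **(A.2)** $f(x^*-t\nabla f_i(x^*))>f(x^*)$ for $t\in(0,1]$ and $i=1,2$.

Condition (A.2) only keeps the first line search from jumping away. For convex $f$ it follows from (A.1).

Let the columns of $E\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\nu^\perp$, and define
$$M_i=E^\top\nabla^2f_i(x^*)E,\qquad A_i=\alpha_i(\mathbf I-M_i),\qquad M=\alpha_1M_1+\alpha_2M_2=\mathbf I-A_1-A_2.$$
The *reduced Hessian* $M$ is the Hessian at $x^*$ of the restriction of $f$ to the ridge $\{f_1=f_2\}$. If it has a negative eigenvalue, then $x^*$ is not a local minimizer, and it is called an *active strict saddle* [9, 10].

In this setting, Behavior (B1) of [4] with limit $x^*$ means that the run is infinite, $x^k\to x^*$, both pieces are visited infinitely often, $H_k\nu\to0$, and the $n-1$ largest eigenvalues of $H_k$ stay in a compact subset of $(0,\infty)$.

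## 3 Stability of the linearized iteration

In this section, we introduce a model for the step lengths and a linear model for the motion along the ridge. Their connection to the BFGS method is proven in Section 4.

Let $\kappa=(1+c_1)/2$ and $\mathcal T=\{2^{-l},\tfrac34 2^{-l}:l\ge0\}$. For $t\in\mathcal T$ define
$$I_{2^{-l}}=2^{-l}[\kappa,1],\qquad I_{\frac34 2^{-l}}=2^{-l}[\tfrac12,\kappa],\qquad F_t(\tau)=2(1-\tau/t).$$
The intervals $I_t$ tile $(0,1]$. The image $F_t(I_t)$ is $[0,1-c_1]$ for $t=2^{-l}$, and $[\frac23-\frac43c_1,\frac23]$ otherwise. These objects describe the method on the absolute value function: if the search ray meets the kink at a step length $\tau$ in the interior of $I_t$, then $t$ is accepted, and the next ray meets the kink at $F_t(\tau)$.

A *word* $w=(t_1,\dots,t_N)\in\mathcal T^N$ is *$\eta$-admissible* if there are $\tau_1,\dots,\tau_N$ with
$$\operatorname{dist}(\tau_k,I_{t_k})\le\eta t_k\quad(k\le N),\qquad|\tau_{k+1}-F_{t_k}(\tau_k)|\le\eta\quad(k<N).$$
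It is *admissible* if this holds for $\eta=0$. In that case, the possible $\tau_1$ form a closed interval $Z_w$, and the corresponding values $F_{t_N}(\tau_N)$ form an interval $J_w\subseteq[0,1]$. Their lengths satisfy
$$|Z_w|=\Lambda(w)|J_w|,\qquad\Lambda(w):=\prod_{k=1}^N\frac{t_k}2 .$$
For fixed $N$, the $Z_w$ partition $[0,1]$ up to countably many points.

For a pair $(A_1,A_2)$ of symmetric matrices, let
$$T_i(t)=\begin{pmatrix}(1-t)\mathbf I+tA_i&t\,\mathbf I\\A_i&0\end{pmatrix},\qquad T_i(w)=T_{i_N}(t_N)\cdots T_{i_1}(t_1),$$
where $i_1=i$ and the indices alternate between $1$ and $2$. Acting on the vectors $(u_k,A_{i_{k-1}}u_{k-1})$, these matrices generate the recursion
$$u_{k+1}=(1-t_k)u_k+t_k(A_{i_k}u_k+A_{i_{k-1}}u_{k-1}). \tag{3}$$
Let $\Gamma(w)=\max_i\|T_i(w)\|$ and $G(w)=\Gamma(w)^2/\Lambda(w)$. Both are submultiplicative under concatenation and equal $1$ for the empty word. We call $(A_1,A_2)$ **stable** if, for some $r>0$,
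$$\sum_{w\in\mathcal T^N\text{ admissible}}|Z_w|\,G(w)^r\to0\qquad(N\to\infty). \tag{4}$$
In words, the square of the tangential error typically decays faster than the width of the zigzag across the ridge.

The first lemma reduces stability to a single inequality and shows that it is robust. Let $\Sigma_N(r)$ be the sum of $\Lambda(w)G(w)^r$ over the admissible words of length $N$.

**Lemma 1.** *(a) A pair is stable if and only if $\Sigma_N(r)<1$ for some $N\ge1$ and $r\in(0,\frac12]$.*

*(b) For a stable pair, there are $r\in(0,\frac12]$, $\varrho\in(0,1)$ and $\eta,C_0>0$ such that every pair within distance $\eta$ of it satisfies*
$$\sum_{w\in\mathcal T^k\ \eta\text{-admissible}}\big(\Lambda(w)G(w)^r+\Lambda(w)^{1+r}\big)\le C_0\varrho^k\qquad\forall k\ge0. \tag{5}$$

*Proof.* **Part 1:** Let $L\ge1$ bound all $\|T_i(t)\|$. We claim that there is an $\ell>0$ such that for all small $r\ge0$ and all intervals $J\subseteq[0,1]$,
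$$\sum_{t:\,I_t\cap J\ne\emptyset}\frac t2\Big(\frac{2L^2}t\Big)^r\le\frac{15}{16}+\frac2\ell|J|. \tag{6}$$
Choose $t_*$ with $\sum_{t<t_*}t/2\le1/32$, and let $\ell=\min_{t\ge t_*}|I_t|$. If $|J|<\ell$, then $J$ meets at most two $I_t$ with $t\ge t_*$, so for $r=0$ the sum is at most $\frac12+\frac38+\frac1{32}$. For arbitrary $J$ it is at most $\sum_{t\in\mathcal T}t/2=7/4$. By dominated convergence, passing to a small $r>0$ adds at most $1/32$, uniformly in $J$. This proves (6).

**Part 2:** An admissible word $w$ stays admissible after appending $t$ exactly when $J_w$ meets $I_t$. Hence (6) gives
$$\Sigma_{N+1}(r)\le\tfrac{15}{16}\Sigma_N(r)+\tfrac2\ell\sum_w|Z_w|G(w)^r .$$
By Jensen's inequality, (4) remains true when $r$ is decreased. So stability implies $\Sigma_N(r)\to0$ for small $r$. Conversely, subwords of admissible words are admissible, so $\Sigma_{N+N'}\le\Sigma_N\Sigma_{N'}$. Since $\Sigma_1(r)<\infty$, one value $\Sigma_N(r)<1$ forces exponential decay, and (4) follows from $|Z_w|\le\Lambda(w)$.

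**Part 3:** By (6) with $r=0$, the sum of $\Lambda(w)$ over admissible words of length $N$ is bounded in $N$. As $\Lambda(w)\le2^{-N}$, the sum of $\Lambda(w)^{1+r}$ tends to zero. Fix $r$ and $N$ such that this sum and $\Sigma_N(r)$ are both below $1/4$.

By compactness, a word that is not admissible is not $\eta$-admissible for small $\eta$. For nearby pairs, both weights in (5) are bounded by $(2L)^{2rN}\Lambda(w)^{1-r}$, which is summable over $\mathcal T^N$. By dominated convergence, there is an $\eta>0$ such that both sums over the $\eta$-admissible words of length $N$ are below $1/2$ for all pairs within distance $\eta$. Submultiplicativity yields (5). ∎

We now give two sufficient conditions for stability. The first one is explicit.

**Lemma 2.** *If $c_1\le10^{-3}$ and $\|A_1\|,\|A_2\|\le1/20$, then $(A_1,A_2)$ is stable.*

*Proof.* With respect to the norm $\max\{\|u\|,5\|\zeta\|\}$ on pairs $(u,\zeta)$, the matrix $T_i(t)$ has norm at most $1-3t/4$. For $r=1/10$ we thus have
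$$\Lambda(w)G(w)^r\le C\prod_k\psi(t_k),\qquad\psi(t)=(t/2)^{0.9}(1-3t/4)^{0.2}.$$
Here $\psi(1)<0.407$, $\psi(\frac12)<0.262$, $\psi(\frac14)<0.148$, and $\sum_{l\ge3}\psi(2^{-l})\le2^{-3.6}/(1-2^{-0.9})<0.178$. So the letters $2^{-l}$ have total weight below $0.995$. The other letters have total weight at most $(3/8)^{0.9}/(1-2^{-0.9})<1$.

After a letter $\frac342^{-l}$ we have $|\tau-\frac23|\le\frac43c_1$, and $F_1$ doubles the distance to $\frac23$. Since $2^6\cdot\frac43c_1<\frac23-\kappa$, the next seven letters equal $1$. Group them with that letter into a block, and regard each remaining letter as a block of its own. As $\psi(1)^7<0.002$, the blocks have total weight below $0.997$. An admissible word of length $N$ consists of at least $N/8-1$ complete blocks and at most one incomplete block. Hence $\Sigma_N(r)\le C'\sum_{m\ge N/8-1}0.997^m\to0$. ∎

The second condition requires just one word that annihilates the tangential error. We call a word *regular* if its letters are of the form $2^{-l}$ and every letter that follows a $1$ is at least $1/8$.

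**Lemma 3.** *If $T_i(w_0)=0$ for some $i$ and some regular word $w_0$, then $(A_1,A_2)$ is stable.*

*Proof.* Join two copies of $w_0$ by one or two letters $1/2$, so that they start at positions of opposite parity. The resulting word $w^*$ is regular, and $G(w)=0$ for every word $w$ that contains it.

**Part 1:** Call an interval $J$ *productive* if $|J\cap Z_w|>0$ for some admissible $w$ containing $w^*$. If some $F_t(J\cap I_t)$ is productive, then so is $J$. We show that every interval $J\subseteq[0,1]$ of positive length is productive.

Let $I_t'=I_t\cap[0,1-c_1]$. For $t=2^{-l}<1$ we have $F_t(I'_t)=[0,1-c_1]$. Moreover, $F_1(I_1')=[2c_1,1-c_1]$ contains $I_t'$ for $t=1,\frac12,\frac14,\frac18$, because $c_1\le1/32$. So every regular word is realized on a subinterval of $[0,1-c_1]$ of positive length. Thus $[0,1-c_1]$ is productive, and so is each $I_{2^{-l}}$.

The map $F_1^{-1}(\tau)=1-\tau/2$ sends $[2c_1,1-c_1]$ onto its subinterval $I_1'$. Applying it repeatedly to $I_{1/2}$ gives productive intervals that converge to $\frac23$ from alternating sides. Hence $[\frac23-\frac43c_1,\frac23]$ is productive, and so are all $I_t$.

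Finally, an interval $J$ of positive length that contains no $I_t$ is covered by two of them. One of the two images then has length at least $\frac87|J|$. This can be repeated only finitely often, which proves the claim.

**Part 2:** Let $\mu_N$ and $Q_N$ be the sums of $|Z_w|$ and $\Lambda(w)$, respectively, over the admissible words of length $N$ that do not contain $w^*$. The sequence $\mu_N$ is nonincreasing, and by (6),
$$Q_{N+1}\le\tfrac{15}{16}Q_N+\tfrac2\ell\mu_N. \tag{7}$$
In particular, $Q_N\le\bar Q$ for some $\bar Q$.

Let $\varepsilon>0$, and apply Part 1 to a finite partition of $[0,1]$ into intervals shorter than $\varepsilon/2$. This gives $N'$ and $\varepsilon'>0$ such that every interval of length at least $\varepsilon$ meets some $Z_{w'}$ in length at least $\varepsilon'$, where $w'$ contains $w^*$ and has at most $N'$ letters. The words with $|J_w|<\varepsilon$ contribute at most $\varepsilon\bar Q$ to $\mu_N$. For every other word, a part of $Z_w$ of length at least $\varepsilon'\Lambda(w)\ge\varepsilon'|Z_w|$ is no longer counted in $\mu_{N+N'}$. Therefore
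$$\mu_{N+N'}\le\mu_N-\varepsilon'(\mu_N-\varepsilon\bar Q).$$
It follows that $\lim\mu_N\le\varepsilon\bar Q$ for every $\varepsilon$. So $\mu_N\to0$, and $Q_N\to0$ by (7). Fix $N$ with $Q_N<1$. Dominated convergence gives $\limsup_{r\downarrow0}\Sigma_N(r)\le Q_N$, and Lemma 1(a) applies. ∎

## 4 The limit of the quasi-Newton matrices

In this section, $f$ satisfies (A). We use the coordinates $(v,u)\in\mathbb R\times\mathbb R^{n-1}$ given by $x=x^*+v\nu/\|\nu\|^2+Eu$. In them, $x^*=0$ and
$$H=\begin{pmatrix}h&b^\top\\b&S\end{pmatrix},\qquad H_0=\begin{pmatrix}\|\nu\|^2&0\\0&\mathbf I\end{pmatrix},\qquad\nabla f_i(0)=(\sigma_i\alpha_j,0),$$
where $j=3-i$, $\sigma_1=1$ and $\sigma_2=-1$. When $f_i$ is the current piece, we describe $(x,H)$ by the *state*
$$z=(v,h,\xi,S),\qquad\xi=(u,\zeta),\qquad\zeta=\alpha_j\big((\mathbf I-M_i)u-\sigma_ib\big).$$
The *formal step* of length $t$ is the iteration (2) with $p=-H\nabla f_i(x)$ and $y=\nabla f_j(x^+)-\nabla f_i(x)$. The new state $z^+$ is formed with $f_j$ as the current piece.

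We measure states by a normal scale $d>0$, a tangential scale $e>0$ and a tolerance $\theta\in(0,1)$, always subject to
$$e+e^2/d\le\theta. \tag{8}$$
Let $D(d,e)$ be the set of states with
$$|v|\le\theta e,\qquad d/2\le h\le2d,\qquad\|\xi\|\le e,\qquad\|S-\mathbf I\|\le\theta.$$
Writing $\Delta$ for the difference between two states, we equip it with the metric
$$\frac{|\Delta v|}{\theta e}+\frac{|\Delta h|}d+\frac{\|\Delta\xi\|}e+\frac{\|\Delta S\|}\theta. \tag{9}$$
We write $O_1(\beta)$ for a function on $D(d,e)$ whose supremum norm and Lipschitz constant are both at most $C\beta$, where $C$ depends only on $f_1$ and $f_2$. Such bounds multiply under products. If a scalar function is $O_1(\beta)$ and its modulus is at least a fixed multiple of $\beta$, then its reciprocal is $O_1(1/\beta)$.

We need two lemmas. The first shows that $\xi$ follows the linear model and that $S$ changes only to second order. Its estimates do not deteriorate as $t\to0$.

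**Lemma 4.** *Let $\theta$ be sufficiently small, $t\in(0,1]$ and $td\le\theta e$. Then the formal step is defined on $D(d,e)$, and*
$$\begin{aligned}h^+&=\alpha_jth+O_1(e^2),&v^+&=v-\sigma_ih^++O_1(e^2),\\\xi^+&=T_i(t)\xi+O_1(\theta e),&S^+&=S+O_1(e^2/d).\end{aligned} \tag{10}$$

*Proof.* Write $\sigma=\sigma_i$. We have $v=O_1(\theta e)$, $u,b=O_1(e)$, $h=O_1(d)$ and $S-\mathbf I=O_1(\theta)$. Since $f_i\in\mathcal C^3$ and $e\le\theta$, Taylor expansion gives
$$\nabla f_i(x)=\big(\sigma\alpha_j+O_1(e),\ M_iu+O_1(\theta e)\big).$$
The components of $p$ are therefore
$$\begin{aligned}p_v&=-\sigma\alpha_jh+O_1(de+e^2),\\p_u&=-\sigma\alpha_jb-M_iu+O_1(\theta e)=\zeta+(A_i-\mathbf I)u+O_1(\theta e).\end{aligned} \tag{11}$$
This proves the claim for $u^+$. From $td\le\theta e$ we get $tp_v=-\sigma\alpha_jth+O_1(e^2)$ and $v^+=O_1(\theta e)$. Expanding $\nabla f_j(x^+)$ in the same way yields
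$$y_v=-\sigma+O_1(e),\qquad y_u=M_ju^+-M_iu+O_1(\theta e).$$
By (8), $p^\top y=\alpha_jh+O_1(\theta d)$, so $1/(p^\top y)=O_1(1/d)$ for small $\theta$. Moreover, $p_u$ and $(Hy)_u$ are $O_1(e)$, and $y^\top Hy=O_1(d)$. The lower right block of (2) now gives the claim for $S^+$.

The other blocks follow from the secant equation, which reads
$$b^+y_v+S^+y_u=u^+-u,\qquad h^+y_v+(b^+)^\top y_u=tp_v.$$
The first equation gives $-\sigma b^+=(\mathbf I-M_j)u^+-(\mathbf I-M_i)u+O_1(\theta e)$, and hence
$$\zeta^+=\alpha_i\big((\mathbf I-M_j)u^++\sigma b^+\big)=A_iu+O_1(\theta e).$$
The second gives the claim for $h^+$, and with it the claim for $v^+$. ∎

The second lemma shows that the line search follows the model of Section 3. For a state with current piece $f_i$, define
$$\tau=\frac{f_i(x)-f_j(x)}{\alpha_jh}.$$

**Lemma 5.** *Let $0<\eta\le c_1/6$, $|\alpha_1-\frac12|\le\eta/10$, and let $\theta$ be sufficiently small. Let $z\in D(d,e)$ with $0<\tau\le1-c_1/2$. Assume that*
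$$\text{every }t\in(0,1]\text{ with }td>\theta e\text{ violates (W1) and satisfies }t\ge4\tau. \tag{12}$$
*Then the line search returns some $t\in\mathcal T$ with $td\le\theta e$, $\operatorname{dist}(\tau,I_t)\le\eta t$ and $f_j(x^+)>f_i(x^+)$. In particular, the BFGS step is the formal step. If also $e^2\le\theta td$, then*
$$|\tau^+-F_t(\tau)|\le\eta,\qquad0<\tau^+\le1-c_1/2.$$

*Proof.* For $t\in[0,1]$ with $td\le\theta e$, we have $x+tp=O(e)$. So (8) and (11) give
$$\nabla f_i(x+tp)^\top p=-\alpha_j^2h(1+O(\theta)),\qquad\nabla f_j(x+tp)^\top p=\alpha_i\alpha_jh(1+O(\theta)).$$
For small $\theta$, the piece $f_i$ thus always satisfies the decrease required in (W1), and (W2) holds exactly when $f_j>f_i$ at the trial point. Integration yields
$$(f_j-f_i)(x+tp)=\alpha_jh\big(t(1+O(\theta))-\tau\big), \tag{13}$$
$$f_j(x+tp)-f(x)-c_1t\nabla f(x)^\top p=\alpha_jh\big(t(\alpha_i+c_1\alpha_j+O(\theta))-\tau\big).$$
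Hence (W1) holds exactly when $\tau/t$ is at least a threshold within $\eta/2$ of $\kappa$, and (W2) holds exactly when $\tau/t$ is below a threshold within $\eta/2$ of $1$.

Let $t=2^{-l}$ be the first trial satisfying (W1). It exists because $\tau>0$, and $td\le\theta e$ by (12). If it satisfies (W2), then $\operatorname{dist}(\tau,I_t)\le\eta t$. Otherwise $\tau\ge(1-\eta/2)t$, which forces $l\ge1$ and $2t<4\tau$. By (12), the thresholds then also apply to $2t$ and $3t/2$. Since $2t$ violated (W1), we have $\tau\le(2\kappa+\eta)t$. The next trial $t'=3t/2$ therefore satisfies $0.6<\tau/t'<0.75$ and is accepted. As $I_{t'}=[t,2\kappa t]$, we have $\operatorname{dist}(\tau,I_{t'})\le\eta t'$.

Now let $t$ be the accepted step length and $e^2\le\theta td$. Then $h^+=\alpha_jth(1+O(\theta))$ by Lemma 4, and (13) gives
$$\tau^+=(1-\tau/t)/\alpha_i+O(\theta).$$
Since $|1/\alpha_i-2|\le\eta/2$ and $|1-\tau/t|\le1$, this is within $\eta$ of $F_t(\tau)$. Finally, $F_t(\tau)\le1-c_1+2\eta$ and $3\eta\le c_1/2$. ∎

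We can now prove the first main result. Let $N_k$ denote the total number of line search trials in the first $k$ iterations.

**Theorem 1.** *For every stable pair $(\hat A_1,\hat A_2)$, there are $\eta_0,\gamma>0$ and $q\in(0,1)$ with the following property. Let $f$ satisfy (A) with $|\alpha_1-\frac12|\le\eta_0$ and $\|A_i-\hat A_i\|\le\eta_0$ for $i=1,2$. Then there is a $C>0$ such that for all small $\delta>0$, the following holds for all $x^0$ in the ball $B_\delta(x^*)$, except for a subset of relative volume at most $C\delta^\gamma$.*

*(a) The run is infinite and alternates between the two pieces, and (B1) holds with limit $x^*$.*

*(b) The matrices $H_k$ converge to a matrix $\bar H$ with*
$$\ker\bar H=\operatorname{span}\{\nu\},\qquad\|\bar H-EE^\top\|\le C\sqrt\delta.$$

*(c) For all $k\ge1$,*
$$\|x^k-x^*\|+\|H_k-\bar H\|\le C\sqrt\delta\,q^k,\qquad0<f(x^k)-f(x^*)\le C\,2^{-N_k/3}.$$

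*Proof.* Take $r,\varrho,\eta,C_0$ from Lemma 1(b), where we may assume $\eta\le c_1/6$. Set $\eta_0=\eta/10$, $\gamma=r/2$ and $q=\varrho^{1/(4r)}$. Let $K\ge1$ bound the four constants in (10), which do not depend on $\theta$. Fix $\theta$ so small that Lemmas 4 and 5 apply and
$$(4K\theta)^{2r}C_1\sum_{l\ge1}\varrho^{l/2}\le\frac12,\qquad\text{where }C_1=\frac{C_0}\varrho\sum_{t\in\mathcal T}(t/2)^{1-r}. \tag{14}$$
From now on, constants may depend on $\theta$, but not on $\delta$, $k$ or $x^0$. We discard the null set of initial points on the ridge and treat the two possible initial pieces $i_0$ separately. Let $i_0,i_1,\dots$ alternate.

**Part 1:** We first attach scales to words. In the original coordinates, $x^0+tp^0=x^*-t\nabla f_{i_0}(x^*)+O(\delta)$ for $t\le1$. By (A.2), $f(x^0+tp^0)\ge f(x^0)-O(\delta)$, so (W1) forces $t=O(\delta)$. Also, $v^0$, $\xi^0$ and $\tau_0$ are $O(\delta)$. Set $d_0=\|\nu\|^2$ and $e_0=R\delta/\theta$ with a sufficiently large constant $R$. For small $\delta$, the initial state then satisfies all hypotheses of Lemma 5 with the scales $d_0,e_0$.

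For a word $w=(t_0,\dots,t_{k-1})$ with $t_0d_0\le R\delta$, define recursively $d_k=\alpha_{i_k}t_{k-1}d_{k-1}$ and
$$e_k=\Gamma(w)e_0+4K\theta\sum_{l=0}^{k-1}\Gamma(t_{l+1},\dots,t_{k-1})\,e_l+\frac{3d_k}\theta. \tag{15}$$
Since $\alpha_1\alpha_2\le1/4$, we have for $k\ge1$
$$d_k\le2d_0\Lambda(w),\qquad d_k\le\tfrac34d_{k-1},\qquad3d_k\le\theta e_k,\qquad\theta e_{k-1}\le e_k. \tag{16}$$
Call $w$ *good* if $e_l^2/d_l\le\sqrt\delta\,q^l$ for $1\le l\le k$. The empty word is good. For a good word, (16) gives $e_l\le\sqrt\delta\,q^l$ for $1\le l\le k$, so all its scales satisfy (8) for small $\delta$. Furthermore, with $\omega_l=e_l^2/d_{l+1}$,
$$\sum_{l<k}\omega_l\le\omega:=\frac{\sqrt\delta}{\theta^2(1-q)}.$$
We take $\delta$ so small that $80K\omega\le\theta$.

**Part 2:** We show by induction that if the first $k$ step lengths form a good word, then
$$z^k\in D(d_k,e_k),\qquad0<\tau_k\le1-c_1/2. \tag{17}$$
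This is true for $k=0$. Given (17), Lemma 5 applies, since (12) is vacuous for $k\ge1$ by (16). So $t_k\in\mathcal T$ exists, and the step is the formal step.

Suppose that $(t_0,\dots,t_k)$ is good as well. Summing (10) gives
$$|h_{k+1}/d_{k+1}-1|\le K\omega,\qquad\|S_{k+1}-\mathbf I\|\le K\omega.$$
Unrolling the recursion for $\xi$ and comparing with (15) gives $\|\xi^{k+1}\|\le e_{k+1}$. Since $e_k^2/(t_kd_k)\le\omega_k\le\theta$, the last part of Lemma 5 gives the bounds on $\tau_{k+1}$. Finally, $f_1-f_2=v+O(\|x\|^2)$ and $x^{k+1}=O(e_k)$, so for small $\delta$,
$$|v^{k+1}|\le h_{k+1}\tau_{k+1}+O(e_k^2)\le3d_{k+1}\le\theta e_{k+1}. \tag{18}$$
This completes the induction. By Lemma 5, the step lengths form an $\eta$-admissible word up to and including the first letter, if any, at which the word ceases to be good.

**Part 3:** Fix $u^0$, a good word $(t_0,\dots,t_{k-1})$ and a further letter $t_k$. We show that any two values of $v^0$ that produce these $k+1$ step lengths satisfy
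$$|\Delta v^0|\le8d_{k+1}. \tag{19}$$
Let $\beta_l=|\Delta v^0|/d_{\max\{l,1\}}$. This sequence is nondecreasing, and $\beta_ld_{l+1}\le|\Delta v^0|$. We claim that at each time $l\le k$, each of the four terms in (9) is at most $\beta_l$. At time $0$, only the first term is nonzero, and $\theta e_0\ge t_0d_0\ge d_1$.

Suppose that the claim holds for all $l<m$, where $1\le m\le k$. The Lipschitz bounds in (10) give
$$\frac{|\Delta h_m|}{d_m}\le4K\sum_{l<m}\omega_l\beta_l\le\beta_m,\qquad\|\Delta S_m\|\le4K\omega\beta_m\le\theta\beta_m,$$
$$\|\Delta\xi^m\|\le4K\theta\sum_{l<m}\Gamma(t_{l+1},\dots,t_{m-1})e_l\beta_l\le e_m\beta_m.$$
Using the first estimate at all times up to $m$, together with $\sum_{l'\ge l}d_{l'+1}\le4d_{l+1}$, we obtain
$$|\Delta v^m-\Delta v^0|\le\sum_{l<m}\big(|\Delta h_{l+1}|+4Ke_l^2\beta_l\big)\le20K\sum_{l<m}\omega_l\beta_ld_{l+1}\le\tfrac14|\Delta v^0|.$$
By (16), this implies $|\Delta v^m|/(\theta e_m)\le\beta_m$, and the claim follows.

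Let $\phi=f_1-f_2$. On $D(d_k,e_k)$ we have $\phi=v+O_1(e_k^2)$. For $k\ge1$ and small $\delta$, this yields
$$|\Delta\phi(x^k)|\ge\tfrac34|\Delta v^0|-Ce_k^2\beta_k\ge\tfrac12|\Delta v^0|.$$
For $k=0$ the same lower bound follows from $\partial_v\phi=1+O(\delta)$. On the other hand, $\tau_k\le2t_k$ for both runs, so both values $\sigma_{i_k}\phi(x^k)=\alpha_{i_{k+1}}h_k\tau_k$ lie in $(0,4d_{k+1}]$. This proves (19).

**Part 4:** We estimate the volume of the initial points whose word ceases to be good. For $k\ge1$, let $m_k$ be the sum of $\Lambda(w)^{1-r}e_k^{2r}$ over all $\eta$-admissible words $w$ of length $k$ with $t_0d_0\le R\delta$. Since $2r\le1$, (15) and (16) give
$$e_k^{2r}\le C\delta^{2r}\Gamma(t_1,\dots,t_{k-1})^{2r}+C\Lambda(w)^{2r}+(4K\theta)^{2r}\sum_{l=1}^{k-1}\Gamma(t_{l+1},\dots,t_{k-1})^{2r}e_l^{2r}.$$
Multiply by $\Lambda(w)^{1-r}$ and sum over $w$, noting that $\Lambda^{1-r}\Gamma^{2r}=\Lambda G^r$. In the first two terms, split off $t_0$ and use $\sum_{t_0}t_0^{1\pm r}=O(\delta^{1\pm r})$. In the last term, split $w$ before and after $t_l$. Then (5) yields
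$$m_k\le C_2\delta^{1+r}\varrho^k+(4K\theta)^{2r}C_1\sum_{l=1}^{k-1}\varrho^{k-l}m_l .$$
By (14) and induction, $m_k\le2C_2\delta^{1+r}\varrho^{k/2}$.

If a word first fails to be good at length $k$, then $e_k^2/d_k>\sqrt\delta\,q^k$. By (19), for fixed $u^0$, the values $v^0$ that produce it have measure at most
$$8d_k\le8d_k^{1-r}e_k^{2r}\,\delta^{-r/2}q^{-rk}.$$
Summing over these words and over $k$ gives at most
$$C\delta^{-r/2}\sum_{k\ge1}m_k\varrho^{-k/4}=O(\delta^{1+r/2}).$$
The sets involved are Borel sets. By Fubini's theorem, the exceptional initial points have volume $O(\delta^{n+\gamma})$.

**Part 5:** For all other initial points, the run is infinite and (17) holds for every $k$. Thus $x^k$, $h_k$ and $b_k$ are $O(e_k)=O(\sqrt\delta\,q^k)$ for $k\ge1$, and $S_{k+1}-S_k=O(\sqrt\delta\,q^k)$ for $k\ge0$. So $S_k\to\bar S$ with $\bar S-\mathbf I=O(\sqrt\delta)$. In the original coordinates, $H_k\to\bar H=E\bar SE^\top$. This proves (b) and the first estimate in (c). Since each $H_k$ is positive definite and $\bar H$ has rank $n-1$, it also proves (a).

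The values $f(x^k)$ decrease strictly to $f(x^*)$, and by (18), $f(x^k)-f(x^*)=O(|v^k|+e_k^2)=O(d_k)$. The line search needs $l+1$ trials to return $2^{-l}$ and $l+3$ trials to return $\frac342^{-l}$. In both cases this is at most $3\log_2(2/t)$. By (16), $d_k\le2d_02^{-N_k/3}$. ∎

By (b), the limit is determined by the initial matrix up to $O(\sqrt\delta)$, whatever the reduced Hessian is. The following examples illustrate this.

**Example 1.** Let $c_1\le10^{-3}$. By Lemma 2, Theorem 1 applies in every dimension if (A) holds with $\alpha_1=\frac12$ and $\|\mathbf I-M_i\|\le1/10$. For instance, consider $f(x)=x_1^2+|x_2|$ from [4, 5] with $H_0=s\mathbf I$ and $s\in[0.45,0.55]$. This is equivalent to minimizing $sf$ with $H_0=\mathbf I$. So for most $x^0\in B_\delta(0)$, Behavior (B1) holds and
$$H_k\to\operatorname{diag}\big(s+O(\sqrt\delta),\,0\big),$$
whereas the inverse of the reduced Hessian is $1/2$.

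**Example 2.** Let $t=2^{-l}$ with $l\ge1$, let $\beta=(1-t)^2/(t(2-t))$, and consider the strongly convex function
$$f(v,u)=\tfrac12u^2+\max\{v,\,-v+\beta u^2\}$$
on $\mathbb R^2$. Here $\alpha_1=\frac12$, $A_1=0$ and $A_2=-\beta$. The matrix $T_1(t)$ maps every vector to one of the form $(u,0)$, and $T_1(t)T_2(t)$ multiplies such a vector by $(1-t)^2-t(2-t)\beta=0$. By Lemma 3 with $w_0=(t,t,t)$, Theorem 1 applies. The nonzero eigenvalue of $\bar H$ is $1+O(\sqrt\delta)$, while $M^{-1}=t(2-t)<2^{1-l}$. So the limit can be wrong by an arbitrarily large factor, even though there is only one curvature to be learned.

## 5 Attraction by saddle points

Theorem 1 does not assume that $x^*$ is a minimizer. It remains to be seen whether stability forces $M$ to be positive semidefinite. In two natural cases it does.

**Remark 1.** Let $s_k=u_{k+1}-u_k$ in (3), so that $s_k=-t_k(Mu_k+A_{i_{k-1}}s_{k-1})$. For $\mathcal E_k=u_k^\top Mu_k+s_{k-1}^\top A_{i_{k-1}}s_{k-1}$, expansion gives
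$$\mathcal E_{k+1}-\mathcal E_k=-(2/t_k-1)\|s_k\|^2-(s_k+s_{k-1})^\top A_{i_{k-1}}(s_k+s_{k-1}).$$
Suppose that $A_1,A_2\succeq0$, and start with $u_{-1}=u_0$ and $u_0^\top Mu_0<0$. Then $u_k^\top Mu_k\le\mathcal E_k\le\mathcal E_0<0$ for all $k$. So $\Gamma$ is bounded away from zero, and the pair is not stable. If $A_1=A_2$, the same argument applies on an eigenspace of $M$ with negative eigenvalue.

We therefore look for a pair with $A_1\neq A_2$ in which one matrix has a negative eigenvalue.

**Lemma 6.** *Let $a\in(\frac52,3)$ be a root of $\pi(a)=1265a^3+2628a^2-15120a-5184$, and let*
$$A_1=\begin{pmatrix}a&0\\0&0\end{pmatrix},\qquad A_2=-\frac38\begin{pmatrix}3&\sqrt3\\\sqrt3&1\end{pmatrix}.$$
*Then $\det(\mathbf I-A_1-A_2)<0$, and $T_2(w_0)=0$ for the regular word*
$$w_0=(t_0,\dots,t_{10})=(1,\ 1,\tfrac18,\tfrac14,\ 1,1,1,\ 1,\tfrac18,\tfrac14,\ 1).$$

*Proof.* The root exists because $\pi(\frac52)<0<\pi(3)$. The determinant equals $\frac52-\frac{11}8a<0$.

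Represent $u\in\mathbb R^2$ by the coordinates $X=(1,0)\,u$ and $Y=(1,1/\sqrt3)\,u$. In these coordinates,
$$A_1u=aX\,(1,1),\qquad A_2u=-Y\,(\tfrac98,\tfrac32).$$
Apply the factors of $T_2(w_0)$ to an arbitrary vector $(u_0,\zeta_0)$. Then (3) holds for $k\ge1$, with $i_k=1$ for odd $k$ and $i_k=2$ for even $k$. Write $P=aX_1$ and $Q=Y_0$. The letters $(t_1,t_2,t_3)=(1,\frac18,\frac14)$ give
$$X_2=P-\tfrac98Q,\qquad Y_2=P-\tfrac32Q,$$
$$X_3=\tfrac{11}{128}(10P-9Q),\qquad Y_3=\tfrac{13}{16}P-\tfrac{33}{32}Q,$$
$$Y_4=\tfrac34Y_3+\tfrac14\big(aX_3-\tfrac32Y_2\big)=\big(\tfrac a4+\tfrac3{11}\big)X_3 .$$
The next three letters equal $1$ and give
$$\begin{aligned}X_5&=aX_3-\tfrac98Y_4=\big(\tfrac{23}{32}a-\tfrac{27}{88}\big)X_3,\\Y_6&=aX_5-\tfrac32Y_4=\big(\tfrac{23}{32}a^2-\tfrac{15}{22}a-\tfrac9{22}\big)X_3,\\X_7&=aX_5-\tfrac98Y_6=\big(-\tfrac{23}{256}a^2+\tfrac{81}{176}(a+1)\big)X_3.\end{aligned}$$
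Since $(t_7,t_8,t_9)=(t_1,t_2,t_3)$, the first computation applies again, and
$$X_9=\tfrac{11}{128}(10aX_7-9Y_6)=-\frac{\pi(a)}{16384}X_3=0,\qquad Y_{10}=\big(\tfrac a4+\tfrac3{11}\big)X_9=0.$$
Thus $A_1u_9=A_2u_{10}=0$. As $t_{10}=1$, the final vector $(A_1u_9+A_2u_{10},\,A_2u_{10})$ is zero. ∎

This leads to the second main result.

**Theorem 2.** *Let $n\ge3$ and let $m$ be an integer with $1\le m\le(n-1)/2$. There are coercive polynomials $f_1,f_2$ of degree four such that $f=\max\{f_1,f_2\}$ has an active strict saddle $x^*=0$, the reduced Hessian is nonsingular with exactly $m$ negative eigenvalues, and all conclusions of Theorem 1 hold. In particular,*
$$\lim_{\delta\to0}\frac{\operatorname{vol}\{x^0\in B_\delta(x^*):\ x^k\to x^*\text{ R-linearly and (B1) holds}\}}{\operatorname{vol}B_\delta(x^*)}=1.$$
*Every pair of $\mathcal C^3$-functions that is sufficiently close to $(f_1,f_2)$ in the $\mathcal C^2$-norm on $B_2(0)$ has a saddle $x^*$ near $0$ with the same properties.*

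*Proof.* Let $\hat A_i\in\mathbb R^{(n-1)\times(n-1)}$ be block diagonal, with $m$ copies of the matrix $A_i$ from Lemma 6 and zeros otherwise. On the zero block, two consecutive letters $1$ annihilate every vector. Hence $T_2(w_0)=0$, and $(\hat A_1,\hat A_2)$ is stable by Lemma 3. For $x=(v,u)$, define
$$f_i(x)=\sigma_iv+\tfrac12\|u\|^2-u^\top\hat A_iu+\|x\|^4.$$
At the origin, (A.1) holds with $\alpha_i=\frac12$ and $\alpha_i(\mathbf I-M_i)=\hat A_i$. Condition (A.2) holds because $f(v,0)=|v|+v^4$. By Lemma 6, $M$ is nonsingular with $m$ negative eigenvalues. Theorem 1 now gives the first claim.

The Jacobian of the system $\alpha\nabla f_1(x)+(1-\alpha)\nabla f_2(x)=0$, $f_1(x)=f_2(x)$ at $(0,\frac12)$ is nonsingular, since $\nu\ne0$ and $M$ is nonsingular. By the implicit function theorem, $\mathcal C^2$-small perturbations have a nearby solution, and the corresponding $A_i$ and $M$ are close to the unperturbed ones. Condition (A.2) persists for small $t$ because $f_j$ increases at a positive rate along $-\nabla f_i(x^*)$, and for the remaining $t$ by compactness. So Theorem 1 applies to the perturbed functions as well. ∎

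For $n=3$, with $a$ from Lemma 6, the function is
$$f(v,u_1,u_2)=\max\Big\{v-au_1^2,\ -v+\tfrac38(\sqrt3u_1+u_2)^2\Big\}+\tfrac12(u_1^2+u_2^2)+\|x\|^4.$$
On the curve in the ridge with $u_2=0$, it equals $\frac12(\frac{17}8-a)u_1^2+O(u_1^4)$, which is negative for small $u_1\ne0$. Most runs started near the origin never enter the region where $f<0$, because the word $w_0$ keeps recurring and removes almost all of the tangential error each time. The phenomenon also survives small changes of $H_0$, which amount to linear substitutions close to the identity.

## 6 Discussion and outlook

We proved that the splitting of the spectrum assumed in [4] occurs with high probability on an open class of functions, and that the matrices then converge. On this class, the non-vanishing eigenvalues record the initialization and not the reduced Hessian. Consequently, (B1) does not imply second-order optimality, even with a random initial point and randomly perturbed pieces. Several questions remain open.

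* We did not prove a converse of Theorem 1. For pairs that are not stable, the tangential block may change until it reaches a stable configuration and then freeze. It would be interesting to know whether this happens almost surely for $x_1^2+|x_2|$ with arbitrary initial data.
* The word in Lemma 6 has weight $\Lambda(w_0)=2^{-21}$, so the proof needs extremely small neighborhoods. We do not know whether some saddle attracts the method at scales that are visible in double precision, or whether a stable pair can have a negative definite reduced Hessian.
* The construction uses the discrete set of step lengths produced by bisection. A randomized first trial step might restore saddle avoidance.
* For multipliers far from $1/2$, and for more than two pieces, the motion across the ridge is more complicated. The main missing ingredient is a substitute for the counting inequality (6).
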